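# The Exact Order of the Edge Effect in Non-negative Definite Autocovariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the edge effect bias of a non-negative definite autocovariance estimate can be made. A zero-mean stationary field is observed on an $n_1\times\dots\times n_d$ grid, and bias is measured relative to the variance, in the worst case over such fields. At lag $u$, tapering gives order $\max_j(|u_j|/n_j)^2$. For scalar fields we construct an estimate with bias of order $\max_j(|u_j|/n_j)^4$, in every dimension. No non-negative definite estimate, however nonlinear, has smaller order at all three lags $0,u,2u$. On cubic grids with $d\ge3$ a fourth-order lower bound holds even for Gaussian fields. For vector fields the order given by tapering is optimal. Thus on cubic grids of $n$ points the worst-case scalar bias can be $o(n^{-1/2})$ if and only if $d\le7$. When autocovariances and fourth cumulants are summable, this is achieved without variance inflation. As a by-product, the worst-case error of degree-$L$ sum-of-squares bounds for trigonometric polynomials of fixed degree at least 2 in $d\ge3$ variables has exact order $L^{-4}$.

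MSC: 62M30, 62M15, 42A82

Keywords: edge effect; tapering; non-negative definiteness; bias lower bounds; sums of squares.

## 1. INTRODUCTION

Consider a real, zero-mean, covariance stationary field $x_t$, $t\in\mathbb Z^d$, $d\ge1$, with autocovariances

$$\gamma_u=Ex_tx_{t+u}=\int_{\Pi^d}e^{iu.\lambda}F(d\lambda),\qquad \Pi=(-\pi,\pi].\tag{1.1}$$

It is observed on $\mathbb N=\{t:1\le t_j\le n_j,\ j=1,\dots,d\}$, where each $n_j\ge8$. Put $n=\prod_jn_j$ and $\rho(u)=\max_j|u_j|/n_j$. We call an estimate $\{\hat\gamma_u,\ u\in\mathbb Z^d\}$ *non-negative definite* if, for every sample, it has the form (1.1) with $F$ replaced by a finite symmetric non-negative measure $\hat F$. This property makes estimated variances and spectra non-negative, and gives Whittle estimation its minimum-distance interpretation.

Write $\sum_{t(u)}$ for the sum over $t$ with $t,t+u\in\mathbb N$. The sample autocovariances $c_u=n^{-1}\sum_{t(u)}x_tx_{t+u}$ are non-negative definite, but

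$$Ec_u=\gamma_u\prod_{j=1}^d(1-|u_j|/n_j)_+.\tag{1.2}$$

The bias, of order $\rho(u)$, is the edge effect. On a cubic grid with $d\ge2$ it is not $o(n^{-1/2})$. Guyon (1982) divided by the product in (1.2), which removes the bias but destroys non-negative definiteness.

Dahlhaus and Künsch (1987) tapered the data instead. With weights $h_t$ vanishing off $\mathbb N$, the tapered autocovariances are non-negative definite and have mean

$$\gamma_u\Big\{1-\frac{\sum_t(h_{t+u}-h_t)^2}{2\sum_th_t^2}\Big\}.\tag{1.3}$$

For a taper such as the cosine bell the bias is $O(\rho(u)^2)$, which on cubic grids is $o(n^{-1/2})$ for $d\le3$. Robinson (2007) obtained the same second-order edge term for smoothed spectrum estimates, and noted that the available means of reducing it forfeit non-negativity. No taper, or average of tapers, does better. At the $j$-th unit lag the factor in braces is at most $\cos\{\pi/(n_j+1)\}$, half the largest eigenvalue of a path graph.

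Later work has taken other routes. Robinson and Vidal Sanz (2006) and Guillaumin et al. (2022) modified the Whittle criterion, and Gupta (2018) used autoregressive fits. Politis (2011) and Fioravanti and Jentsch (2026) corrected indefinite estimates by removing negative eigenvalues. To our knowledge, none of this work gives a bias smaller than second order uniformly over stationary fields, or says how much bias non-negative definiteness itself forces.

We answer that question. For $u\ne0$ with $\rho(u)\le1$ we show that

$$\frac{\rho(u)^4}{C}\le\inf_{\hat\gamma}\ \sup_{x}\ \max_{k=0,1,2}\frac{|E\hat\gamma_{ku}-\gamma_{ku}|}{\gamma_0}\le C\rho(u)^4,\tag{1.4}$$

where $C$ depends only on $d$. The infimum is over all measurable non-negative definite estimates, and the supremum is over zero-mean stationary fields with $\gamma_0>0$. A single estimate attains the upper bound at all lags. So the second-order barrier belongs to tapering, while an edge effect of fourth order cannot be avoided, even for time series.

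The upper bound is an analogue of the inequality of Fefferman and Phong (1978), though we do not deduce it from theirs. The estimate moves spectral mass in a data-dependent way, as does the reassignment method of Auger and Flandrin (1995). The main lower bound borrows the idea of a storage function from Willems (1972).

Section 2 constructs the estimate. Section 3 gives lower bounds for scalar and vector fields. Section 4 treats Gaussian fields and sums of squares, Section 5 treats variance, and Section 6 contains some comments. Throughout, $C$ is a generic constant depending at most on $d$ and on the function $\phi$ below.

## 2. AN ESTIMATE WITH FOURTH-ORDER EDGE EFFECT

The estimate depends on a function $\phi$ and on bandwidths $b=(b_1,\dots,b_d)$. Division by $b$ is coordinatewise.

**Assumption 1:** $\phi$ is real, even, infinitely differentiable, supported in $(-\frac12,\frac12)^d$, and $\int\phi^2=1$.

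**Assumption 2:** The $b_j$ are integers with $1\le b_j\le n_j/8$.

Let $R=\prod_j[2,(n_j+1)/b_j-2]$, and define

$$w=1_R*\frac{\phi^4}{\int\phi^4},\qquad W(t)=(w*\phi^2)(t/b),\qquad n'=\prod_j(n_j+1-4b_j)\ge2^{-d}n.$$

The window $W$ takes values in $[0,1]$. It vanishes unless $b_j<t_j<n_j+1-b_j$ for all $j$, and it equals 1 if $3b_j\le t_j\le n_j+1-3b_j$ for all $j$. Since $\sum_{t\in\mathbb Z^d}1_R((t+y)/b)=n'$ for almost all $y$,

$$\sum_{t\in\mathbb Z^d}W(t+y)=n',\qquad y\in\mathbb R^d.\tag{2.1}$$

Put $\tilde w(\zeta)=\int w(\tau)e^{i\zeta.\tau}d\tau$ and $\kappa=\prod_j\log(n_j/b_j)$. Then

$$|\nabla^2w|^2\le Cw,\qquad\int|\tilde w|\le C\kappa.\tag{2.2}$$

The first bound follows from $|\nabla^2\phi^4|\le C\phi^2$ and the Cauchy–Schwarz inequality. The second holds because $|\tilde w(\zeta)|$ is at most $\prod_j\min(n_j/b_j,2/|\zeta_j|)$ times a fixed rapidly decreasing function.

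We weight the lagged products rather than the data. Allowing complex data, for later use, define

$$\check c_u=\frac1{n'}\sum_{t(u)}\Big\{2W\Big(t+\frac u2\Big)-\frac{W(t)+W(t+u)}2\Big\}x_{t+u}\bar x_t,\tag{2.3}$$

and let $c_0=n^{-1}\sum_{t\in\mathbb N}|x_t|^2$. If $|u_j|\le b_j$ for all $j$, the weight in (2.3) vanishes whenever $t$ or $t+u$ lies outside $\mathbb N$. Hence (2.1) gives

$$E\check c_u=\gamma_u\ \text{ if all }|u_j|\le b_j,\qquad|E\check c_u-\gamma_u|\le4\gamma_0\ \text{ for all }u.\tag{2.4}$$

The $\check c_u$ need not be non-negative definite, but for every sample they are within fourth order of a sequence that is. For a four times continuously differentiable $p(\lambda)=\sum_up_ue^{iu.\lambda}$, let $\|p\|_b=\max_{|\alpha|=4}b^{-\alpha}\sup|\partial^\alpha p|$.

**Theorem 1** *Let Assumptions 1 and 2 hold. There is a finite non-negative measure $\hat F$ on $\Pi^d$, depending measurably on the data, such that for all data and all such $p$*

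$$\Big|\int p\,d\hat F-\sum_up_u\check c_u\Big|\le C\kappa\|p\|_b\,c_0.\tag{2.5}$$

*For real data $\hat F$ can be taken symmetric. For every zero-mean covariance stationary field and every $u\in\mathbb Z^d$, the estimate $\hat\gamma_u=\int e^{iu.\lambda}\hat F(d\lambda)$ satisfies*

$$|E\hat\gamma_u-\gamma_u|\le C\kappa\gamma_0\max_j(|u_j|/b_j)^4.\tag{2.6}$$

*In particular, with $b_j=\lfloor n_j/8\rfloor$ the bias is at most $C\gamma_0\rho(u)^4$.*

The idea is to split (2.3) into contributions from narrow frequency bands, and to replace each by a non-negative measure with the same moments up to order three. Two lemmas are needed.

**Lemma 1** *Let $\Sigma$ be a non-negative definite symmetric bilinear form and $T$ a symmetric trilinear form on $\mathbb R^d$. Suppose that for some $M>0$ and all unit vectors $a,a',a''$,*

$$\Sigma(a,a)\le M^{1/2},\qquad|T(a,a',a'')|\le\{M\,\Sigma(a,a)\}^{1/2}.$$

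*Then there is a zero-mean random vector $Y$ with second moments $\Sigma$, third moments $T$, and $E|Y|^4\le CM$.*

**Proof:** Let $\Sigma$ have orthonormal eigenvectors $a_i$ and eigenvalues $\sigma_i^2$. Put $T_{ijk}=T(a_i,a_j,a_k)$ and $\theta=1/(3d^3)$. Take each of the $d^3$ triples of indices in turn, relabelled so that $\sigma_i\ge\sigma_j\ge\sigma_k$. If $\sigma_k=0$ then $T_{ijk}=0$, and we omit the triple. Otherwise set

$$\alpha=\frac{M^{1/2}}{\theta\sigma_j},\qquad\beta=\frac{T_{ijk}}{6\theta\sigma_j^2},\qquad r=\frac{\theta^3\sigma_j^4}{M}\le1,$$

and let

$$Y_{ijk}=B(\alpha\varepsilon a_i+\alpha\varepsilon'a_j+\beta\varepsilon\varepsilon'a_k),$$

where $\varepsilon,\varepsilon'$ are symmetric signs, $B$ is Bernoulli with mean $r$, and all are independent.

The variables $\varepsilon,\varepsilon',\varepsilon\varepsilon'$ are uncorrelated, and their only non-zero third moment is that of their product. Since $6r\alpha^2\beta=T_{ijk}$, the third moment tensor of $Y_{ijk}$ is $T_{ijk}$ times the symmetrization of $a_i\otimes a_j\otimes a_k$.

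Next, $r\alpha^2=\theta\sigma_j^2$, and $|T_{ijk}|\le M^{1/2}\sigma_k$ gives $r\beta^2\le\theta\sigma_k^2$ and $|\beta|\le\alpha$. Thus $Y_{ijk}$ has covariance at most $3\theta\Sigma$, and $E|Y_{ijk}|^4\le81r\alpha^4=81M/\theta$.

The sum of independent such vectors over all triples has third moments $T$ and covariance at most $\Sigma$. Add an independent centred Gaussian vector to bring the covariance up to $\Sigma$. □

For a smooth, compactly supported $z(\tau)=\int e^{i\xi.\tau}\hat z(\xi)d\xi$, let $\|z\|_{(k)}$ be the $L^2$ Sobolev norm of order $k$. For $P$ of polynomial growth define

$$\mathcal L_z(P)=\iint\Big\{2P\Big(\frac{\xi+\eta}2\Big)-\frac{P(\xi)+P(\eta)}2\Big\}\tilde w(\xi-\eta)\hat z(\xi)\overline{\hat z(\eta)}\,d\xi\,d\eta.\tag{2.7}$$

This is real when $P$ is real.

**Lemma 2** *There is a finite non-negative measure $G_z$ on $\mathbb R^d$ such that, for all $P$ with bounded continuous fourth derivatives,*

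$$\Big|\int P\,dG_z-\mathcal L_z(P)\Big|\le C\kappa\sup|\nabla^4P|\;\|z\|_{(4)}^2.\tag{2.8}$$

**Proof:** Write $\mathcal L=\mathcal L_z$ and $D=-i\nabla$. Let $\ell$ be a real affine function, and $q$ a real polynomial of degree at most 2 with quadratic part $q_2$. For $P=\ell^2$ the expression in braces in (2.7) equals $\ell(\xi)\ell(\eta)$. For $P=\ell q$ it equals

$$\tfrac12\{\ell(\xi)q(\eta)+\ell(\eta)q(\xi)\}-\tfrac14\{\ell(\xi)+\ell(\eta)\}q_2(\xi-\eta).$$

Consequently

$$\mathcal L(\ell^2)=\int w|\ell(D)z|^2,\qquad\mathcal L(\ell q)=\operatorname{Re}\int\Big\{w\,q(D)z+\tfrac12\big(q_2(\nabla)w\big)z\Big\}\overline{\ell(D)z}.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$|\mathcal L(\ell q)|\le\mathcal L(\ell^2)^{1/2}\Big\{\Big(\int w|q(D)z|^2\Big)^{1/2}+C|q_2|\,\|z\|_{(0)}\Big\},\tag{2.9}$$

where $|q_2|$ is the largest absolute coefficient of $q_2$.

Put $m=\mathcal L(1)=\int w|z|^2$ and $A=\|z\|_{(2)}$. If $m=0$, then $z$ vanishes on the open set $\{w>0\}$. In that case $\mathcal L$ vanishes on polynomials of degree at most 3, by (2.9), and we take $G_z=0$.

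Otherwise let $\mu_j=\mathcal L(\xi_j)/m$. From $\mathcal L((\xi_j-\mu_j)^2)\ge0$, and (2.9) with $\ell=1$,

$$m|\mu|^2\le\mathcal L(|\xi|^2)=\int w|\nabla z|^2\le Cm^{1/2}A.$$

Hence $m|\mu|^4\le CA^2$ and $|\mu|^2\int w|\nabla z|^2\le CA^2$.

Let $\ell_a(\xi)=a.(\xi-\mu)$. For $q=\ell_{a'}\ell_{a''}$ with unit vectors $a',a''$, the last two bounds give $\int w|q(D)z|^2\le CA^2$. Then (2.9) becomes

$$|\mathcal L(\ell q)|\le CA\,\mathcal L(\ell^2)^{1/2}.$$

Taking $\ell=1$ and $\ell=\ell_a$, we see that Lemma 1 applies to

$$\Sigma(a,a')=\mathcal L(\ell_a\ell_{a'})/m,\qquad T(a,a',a'')=\mathcal L(\ell_a\ell_{a'}\ell_{a''})/m,\qquad M=CA^2/m.$$

Let $G_z$ be $m$ times the law of $\mu+Y$.

In either case $G_z$ and $\mathcal L$ agree on polynomials of degree at most 3, and $\int|\xi|^4dG_z\le CA^2$. Subtract from $P$ its cubic Taylor polynomial at the origin. The left side of (2.8) is then at most $C\sup|\nabla^4P|$ times

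$$A^2+\iint(|\xi|^4+|\eta|^4)\,|\tilde w(\xi-\eta)\hat z(\xi)\hat z(\eta)|\,d\xi\,d\eta.$$

Young's inequality and (2.2) complete the proof. □

**Proof of Theorem 1:** For $\nu\in\Pi^d$ form the complex demodulate

$$z_\nu(\tau)=\sum_{t\in\mathbb N}\phi(t/b-\tau)x_te^{-it.\nu},\qquad\tau\in\mathbb R^d,$$

and define $\hat F$ by

$$\int p\,d\hat F=\frac1{(2\pi)^dn'}\int_{\Pi^d}\int p(\nu+\xi/b)\,G_{z_\nu}(d\xi)\,d\nu.\tag{2.10}$$

A Borel choice of eigenvectors in Lemma 1 makes this measurable. We claim that

$$\frac1{(2\pi)^dn'}\int_{\Pi^d}\mathcal L_{z_\nu}\big(p(\nu+\cdot/b)\big)\,d\nu=\sum_up_u\check c_u.\tag{2.11}$$

Both sides are linear in $p$ and continuous under uniform convergence, so it suffices to take $p(\lambda)=e^{iu.\lambda}$. With $v=u/b$, (2.7) gives

$$\mathcal L_z(e^{iv.\xi})=\int\Big\{2w\Big(\tau+\frac v2\Big)-\frac{w(\tau)+w(\tau+v)}2\Big\}z(\tau+v)\overline{z(\tau)}\,d\tau.$$

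Also

$$(2\pi)^{-d}\int_{\Pi^d}e^{iu.\nu}z_\nu(\tau+v)\overline{z_\nu(\tau)}\,d\nu=\sum_{t(u)}\phi^2(t/b-\tau)\,x_{t+u}\bar x_t.$$

Integrating over $\tau$ produces (2.3), which proves (2.11).

By Parseval's identity, $\int_{\Pi^d}\|z_\nu\|_{(4)}^2d\nu=(2\pi)^d\|\phi\|_{(4)}^2\,nc_0$. Now (2.5) follows from (2.8), (2.10) and (2.11).

For real data $\check c_u=\check c_{-u}$. The reflection of $\hat F$ then also satisfies (2.5), and we average the two. Finally, apply (2.5) to $p(\lambda)=e^{iu.\lambda}$, and use $Ec_0=\gamma_0$ and (2.4), to obtain (2.6). □

The measure $\hat F$ is not a quadratic function of the data. If only a finite symmetric set $\mathbb U\ni0$ of lags is wanted, it need not be computed. Put $\epsilon=C\kappa\sum_{u\in\mathbb U}\max_j(|u_j|/b_j)^4$, with $C$ as in (2.5). The quadratic estimates

$$\check c_u+\epsilon c_01(u=0),\qquad u\in\mathbb U,\tag{2.12}$$

are Fourier coefficients of

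$$\hat F(d\lambda)+(2\pi)^{-d}\Big\{\epsilon c_0+\sum_{u\in\mathbb U}(\check c_u-\hat\gamma_u)e^{-iu.\lambda}\Big\}d\lambda,$$

and this measure is non-negative by (2.5). For fixed $\mathbb U$, $b_j=\lfloor n_j/8\rfloor$ and large $n_j$, the estimates (2.12) are exactly unbiased at non-zero lags. At lag zero their bias is $O(\gamma_0\sum_jn_j^{-4})$.

## 3. LOWER BOUNDS

Let $\mathcal X$ be the class of zero-mean, strictly stationary fields that take finitely many values, have $\gamma_0>0$, and have only finitely many non-zero autocovariances. In particular their spectral densities are trigonometric polynomials. The next theorem requires less than non-negative definiteness, and completes the proof of (1.4).

**Theorem 2** *Let $u\neq0$ and $\rho(u)\le1$. Let $\hat\gamma_0,\hat\gamma_u,\hat\gamma_{2u}$ be any functions of the data for which the matrix $(\hat\gamma_{|k-l|u})_{k,l=0}^2$ is always non-negative definite. If*

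$$|E\hat\gamma_{ku}-\gamma_{ku}|\le\epsilon\gamma_0,\qquad k=0,1,2,\tag{3.1}$$

*for every field in $\mathcal X$, then $\epsilon\ge\rho(u)^4/C$, where $C$ is an absolute constant.*

**Proof:** We first reduce to one dimension. Choose $j$ with $|u_j|/n_j=\rho(u)$. Replacing $u$ by $-u$ if necessary, assume $u_j>0$. Given a stationary sequence $X_k$, put

$$x_t=\varepsilon_{[t]}X_{\lfloor(t_j+U)/u_j\rfloor}.$$

Here $U$ is uniform on $\{0,\dots,u_j-1\}$, the $\varepsilon_{[t]}$ are symmetric signs indexed by the cosets $t+\mathbb Zu$, and these variables are independent of each other and of $X$. This field is stationary. Its autocovariance at lag $ku$ is that of $X$ at lag $k$, and is zero at all other lags.

The data involve only $N=\lceil n_j/u_j\rceil+1$ consecutive values of $X$, and $2\le N\le3/\rho(u)$. Averaging over $U$ and the signs gives a non-negative definite Toeplitz estimate $\hat\Gamma$ of order 3. It is an even function of these $N$ values, and it satisfies (3.1). It suffices to show that $\epsilon\ge N^{-4}/C$.

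Let $0<\omega\le\frac12$ and $s=2-2\cos\omega$. For a sequence $y$ write $\Delta^2y_t=y_{t+1}-2y_t+y_{t-1}$, and define

$$e_{1t}=(\Delta^2y_t+sy_t)^2,\quad e_{2t}=2s(y_t-y_{t-1})^2,\quad e_{3t}=(\Delta^2y_t)^2,\quad e_{4t}=s^2y_t^2.$$

These satisfy the telescoping identity

$$e_{1t}+e_{2t}-e_{3t}-e_{4t}=2s\{y_t(y_{t+1}-y_t)-y_{t-1}(y_t-y_{t-1})\}.\tag{3.2}$$

Each $e_{it}$ is a non-negative quadratic form in $(y_{t-1},y_t,y_{t+1})$. Let $\Lambda_i$ be its expectation computed with covariance matrix $\hat\Gamma$. Then $\Lambda_i$ is a function of $N$ consecutive values and, because $\hat\Gamma$ is Toeplitz,

$$\Lambda_i\ge0,\qquad\Lambda_1+\Lambda_2=\Lambda_3+\Lambda_4.\tag{3.3}$$

Fix a non-zero, finitely supported sequence $y$. Form $X$ by placing copies of $y$ at a large spacing $Q$, with independent symmetric signs and a uniformly distributed offset. The resulting field is in $\mathcal X$, and $X$ has autocovariances $Q^{-1}\sum_ty_ty_{t+k}$. Multiply (3.1) by $Q$ and let $Q\to\infty$. This shows that $\Lambda_i(0,\dots,0)=0$, and that

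$$S_i(y)=\sum_t\Lambda_i(y_t,\dots,y_{t+N-1}),\qquad V_i(y)=\sum_te_{it}$$

satisfy

$$|S_i(y)-V_i(y)|\le C\epsilon\sum_ty_t^2.\tag{3.4}$$

Split $S_i=S_i^-+S_i^+$ into the terms with $t<0$ and $t\ge0$. Split $V_i=V_i^-+V_i^+$ into the terms with $t\le0$ and $t\ge1$. The minus parts depend only on $y_t$, $t\le N-1$, and the plus parts only on $y_t$, $t\ge0$.

Let $y^0,\dots,y^4$ be finitely supported sequences such that $y^1,y^2$ agree with $y^0$ for $t\ge0$, and $y^3,y^4$ agree with $y^0$ for $t\le N-1$. For $Z=S$ or $Z=V$,

$$\begin{aligned}J(Z)&:=\sum_{i=1}^4Z_i(y^i)-Z_1(y^0)-Z_2(y^0)\\&=Z_1^-(y^1)+Z_2^-(y^2)+Z_3^+(y^3)+Z_4^+(y^4)-(Z_1^-+Z_2^--Z_3^--Z_4^-)(y^0).\end{aligned}\tag{3.5}$$

By (3.3), $J(S)\ge0$. Therefore (3.4) gives

$$-J(V)\le C\epsilon\max_i\sum_t(y_t^i)^2.\tag{3.6}$$

It remains to make $J(V)$ negative. Take $\omega=\delta/N$ and $H=K/\omega$, with constants $\delta\le1\le K$ to be chosen. Let $\chi$ be a fixed smooth function, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

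Let $y^0_t=1+\omega t$ for $0\le t\le N-1$, and $y_t^0=0$ otherwise. By (3.2), the quantity subtracted in (3.5) is $2s\omega\ge\omega^3$ when $Z=V$. We bound the other four terms as follows.

(i) Let $g_t=\cos\omega t+\beta\sin\omega t$, with $\beta\in(0,2)$ chosen so that $g_1=1+\omega$. Put $y_t^1=\chi(t/H)g_t$ for $t<0$. This formula also holds at $t=0,1$. Since $\Delta^2g_t+sg_t=0$, we have $|\Delta^2y_t^1+sy_t^1|\le C\omega/H$ for $t\le0$. Thus $V_1^-(y^1)\le C\omega^2/H=C\omega^3/K$.

(ii) Put $y_t^2=\chi(t/H)$ for $t<0$. Then $V_2^-(y^2)\le Cs/H\le C\omega^3/K$.

(iii) Put $y_t^3=\chi(t/H)(1+\omega t)$ for $t\ge N$. This formula holds for all $t\ge0$, because $H\ge N$. So $|\Delta^2y_t^3|\le C\omega/H$ for $t\ge1$, and $V_3^+(y^3)\le C\omega^3/K$.

(iv) Put $y^4=y^0$. Then $V_4^+(y^4)\le4s^2N\le4\delta\omega^3$.

Fix $K$ large and $\delta$ small, so that $J(V)\le-\omega^3/2$. Each sequence has sum of squares at most $CK^3/\omega$. Thus (3.6) yields $\epsilon\ge\omega^4/C$. □

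The bias of a quadratic estimate depends only on the autocovariances. For such estimates Theorem 2 therefore holds with $\mathcal X$ replaced by the Gaussian fields having finitely many non-zero autocovariances.

Vector fields behave differently. Let $\Gamma_u=Ex_tx_{t+u}'$, and define $\mathcal X$ as before, with $\operatorname{tr}\Gamma_0>0$.

**Theorem 3** *Let $x_t$ have at least two components, $u\ne0$ and $\rho(u)\le1$. Let $\hat\Gamma_0,\hat\Gamma_u$ be any functions of the data for which*

$$\begin{pmatrix}\hat\Gamma_0&\hat\Gamma_u\\\hat\Gamma_u'&\hat\Gamma_0\end{pmatrix}$$

*is always symmetric and non-negative definite. If every entry has absolute bias at most $\epsilon\operatorname{tr}\Gamma_0$ for every field in $\mathcal X$, then $\epsilon\ge\rho(u)^2/C$, where $C$ is an absolute constant.*

**Proof:** Set all but two components to zero, and reduce to one dimension as before. Write $y_t=(\alpha_t,\beta_t)$ and $\omega=1/(8N)$, and now use

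$$e_{1t}=(\alpha_{t+1}-\alpha_t+\omega\beta_t)^2,\qquad e_{2t}=(\beta_{t+1}-\beta_t+\omega\alpha_{t+1})^2,$$

$$e_{3t}=|y_{t+1}-y_t|^2,\qquad e_{4t}=\omega^2(\beta_t^2+\alpha_{t+1}^2).$$

In place of (3.2),

$$e_{1t}+e_{2t}-e_{3t}-e_{4t}=2\omega(\alpha_{t+1}\beta_{t+1}-\alpha_t\beta_t).$$

Thus (3.3)–(3.6) hold, with $V_i^-$ now the sum over $t<0$.

Let $y_t^0=(1,1)$ for $0\le t\le N-1$, and zero otherwise. The quantity subtracted in (3.5) is $2\omega$ when $Z=V$. With $H=8/\omega$ and $r_t=(1-|t|/H)_+$, take

$$y_t^1=\big(r_t,\ (r_t-r_{t+1})/\omega\big),\qquad y_t^2=\big((r_{t-1}-r_t)/\omega,\ r_t\big),\qquad t<0.$$

Take also $y_t^3=r_{t-N+1}(1,1)$ for $t\ge N$, and $y^4=y^0$. The first four terms in (3.5) are then at most $0$, $2\omega^2$, $\omega/4$ and $\omega/4$. Hence $J(V)\le-\omega$. All sums of squares are at most $C/\omega$, so (3.6) gives $\epsilon\ge\omega^2/C$. □

By (1.3), tapering attains this order. For vector fields it is thus optimal in order among all non-negative definite estimates. This parallels the failure of the Fefferman–Phong inequality for systems (Brummelhuis, 1990).

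## 4. GAUSSIAN FIELDS AND SUMS OF SQUARES

The fields used in Section 3 are far from Gaussian, so one might hope to escape the bound with an estimate designed for Gaussian data. When $d\ge3$ a second obstruction prevents this.

Calderón and Pepinsky (1952) and Rudin (1963) showed that in several dimensions a non-negative definite Toeplitz matrix on a grid need not come from a stationary field, because non-negative polynomials need not be sums of squares. We quantify this using the polynomial

$$q(\xi)=1+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3.\tag{4.1}$$

It is non-negative, but it is not a sum of squares of real polynomials (Choi and Lam, 1977). Bony et al. (2006) used such polynomials to limit the smoothness of sum-of-squares decompositions.

In this section $n_1=\dots=n_d=L$. Let $\mathcal P_L$ be the space of functions $\sum_{t\in\mathbb N}a_te^{it.\lambda}$ with complex coefficients.

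**Lemma 3** *Let $d\ge3$. There is an even trigonometric polynomial $p\ge0$, of degree at most 2 in each variable and with $\sum|p_u|\le C$, and there are non-negative measures $\sigma_0,\sigma_+,\sigma_-$ on $\Pi^d$ of mass at most $C$, with the following properties. The measure $\sigma_0$ has a positive density, and $\sigma_\pm$ are carried by at most $C$ points. With $\sigma_z=\sigma_0+\sigma_++z\sigma_-$ for $z=\pm1$,*

$$\int p\,d\sigma_1\le CL^{-4},\qquad\int p\,d\sigma_{-1}\le-L^{-4}/C,\tag{4.2}$$

$$\int|g|^2d\sigma_{-1}\ge C^{-1}\int|g|^2d\sigma_-,\qquad g\in\mathcal P_L.\tag{4.3}$$

**Proof:** Among polynomials of degree at most 4 on $\mathbb R^d$, the sums of squares form a closed convex cone. So some linear functional $\mathcal M$ is non-negative on this cone and has $\mathcal M(q)<0$. By adding a small multiple of a Gaussian expectation, we may assume $\mathcal M(|P|^2)\ge|P|^2_*/C$ for all complex $P$ of degree at most 2, where $|P|_*$ is the largest absolute coefficient. Point evaluations span the dual space, so $\mathcal M$ is integration against a signed measure with finitely many atoms $\xi^k$.

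Let $\lambda^0=(\pi/2,\dots,\pi/2)$, and let $\delta>0$ be small. Until $\delta$ is fixed, constants do not depend on it. Let $\sigma_+-\sigma_-$ be the image of the signed measure under $\xi\mapsto\lambda^0-\delta\xi/L$. Let $\sigma_0$ be the image of $\delta^5(1+|y|)^{-d-5}dy$ under $y\mapsto\lambda^0-y/L$, modulo $2\pi$. Define

$$p(\lambda)=(\delta/L)^4\,q\big(L\delta^{-1}\cos\lambda_1,\ L\delta^{-1}\cos\lambda_2,\ L\delta^{-1}\cos\lambda_3\big).$$

Since $\cos(\pi/2-y)=\sin y$, we have, uniformly in $L$,

$$L^4\!\int p\,d(\sigma_+-\sigma_-)=\delta^4\{\mathcal M(q)+O(\delta^2)\},\qquad L^4\!\int p\,d\sigma_\pm\le C\delta^4,\qquad L^4\!\int p\,d\sigma_0\le C\delta^5.$$

This gives (4.2) for small $\delta$.

For $g\in\mathcal P_L$, the function $G(y)=g(\lambda^0-y/L)$ has frequencies in $[-1,1]^d$. It is therefore unchanged by convolution with a fixed Schwartz function. With $I=\int|g|^2d\sigma_0$, the Cauchy–Schwarz inequality gives

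$$|\partial^\alpha G(y)|^2\le C\delta^{-5}I,\qquad|\alpha|\le3,\ |y|\le1.\tag{4.4}$$

Write $G(\delta\xi)=P(\xi)+r(\xi)$, where $P$ is the quadratic Taylor polynomial at 0. By (4.4), $\bar r=\max_k|r(\xi^k)|$ satisfies $\bar r^2\le C\delta I$. Hence

$$\int|g|^2d(\sigma_+-\sigma_-)\ge|P|_*^2/C-C|P|_*\bar r-C\bar r^2\ge-C\delta I.$$

Fix $\delta$ small enough that $\int|g|^2d\sigma_{-1}\ge I/2$. Since (4.4) also gives $\int|g|^2d\sigma_-\le C\delta^{-5}I$, (4.3) follows. □

**Theorem 4** *Let $d\ge3$ and $n_1=\dots=n_d=L$. Suppose a measurable non-negative definite estimate satisfies $|E\hat\gamma_u-\gamma_u|\le\epsilon\gamma_0$ at all lags with $\max_j|u_j|\le2$, for every zero-mean Gaussian field with a smooth positive spectral density. Then $\epsilon\ge L^{-4}/C$.*

**Proof:** The bias bound extends to every stationary Gaussian field whose covariance matrix on $\mathbb N$ is non-singular. To see this, smooth the spectral measure and apply dominated convergence, using white noise of large variance as the dominating law.

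Take $p$ from Lemma 3, so that $\Lambda=\sum_up_u\hat\gamma_u\ge0$. Let $A$ and $B$ be the covariance matrices on $\mathbb N$ corresponding to the symmetrizations of $\sigma_0+\sigma_+$ and $\sigma_-$. Then $A$ is positive definite and $B$ has rank at most $C$. By (4.3), the eigenvalues $\theta_k$ of $A^{-1}B$ lie in $[0,(1+2\eta)^{-1}]$, for some $\eta>0$ depending only on $d$.

Let $\varphi_z$ be the $N(0,A+zB)$ density. In suitable linear coordinates it is

$$\prod_k\{2\pi(1+z\theta_k)\}^{-1/2}\exp\Big\{-\frac{y_k^2}{2(1+z\theta_k)}\Big\}.$$

It extends analytically to the open disc $\mathbb D\subset\mathbb C$ with diameter $(-1-\eta,1)$. On $\mathbb D$,

$$\operatorname{Re}\,(1+z\theta_k)^{-1}\ge(1+\theta_k)^{-1},\qquad|1+z\theta_k|\ge\eta/(1+2\eta).$$

At most $C$ of the $\theta_k$ are non-zero, so $|\varphi_z|\le C\varphi_1$ on $\mathbb D$.

If the theorem were false, there would be a sequence of grids and estimates with $L^4\epsilon\to0$. Consider

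$$\Psi(z)=L^4\Big\{\int\Lambda\varphi_z-\int p\,d(\sigma_0+\sigma_+)-z\int p\,d\sigma_-\Big\}.$$

For $0\le z\le1$, $\varphi_z$ is the law of a stationary Gaussian field, so $|\Psi(z)|\le CL^4\epsilon\to0$. In particular $\int\Lambda\varphi_1\le CL^{-4}$, by (4.2). The functions $\Psi$ are therefore analytic and uniformly bounded on $\mathbb D$, and Vitali's theorem gives $\Psi(-1)\to0$.

But $\varphi_{-1}$ is a probability density and $\Lambda\ge0$, so (4.2) gives $\Psi(-1)\ge1/C$. This is a contradiction. □

The same ingredients determine a convergence rate in polynomial optimization. Let $\mathcal S_L$ be the set of finite sums of $|g|^2$, $g\in\mathcal P_L$. The sum-of-squares lower bound for a real trigonometric polynomial $p$ is the largest $a$ with $p-a\in\mathcal S_L$. The best general error bound known to us is $O(L^{-2})$ (Bach and Rudi, 2023). The same order was obtained for the sphere by Fang and Fawzi (2021) and for the cube by Laurent and Slot (2023).

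**Theorem 5** *(i) Let $d\ge1$, let $p\ge0$ be a trigonometric polynomial of degree at most $m\ge1$ in each variable, and let $L\ge8m$. Then*

$$p+C(m/L)^4\sup p\in\mathcal S_L.$$

*(ii) Let $d\ge3$. For each $L\ge8$ there is a $p\ge0$, depending on $L$, of degree at most 2 in each variable and with $\sup p\le C$, such that $p+\epsilon\in\mathcal S_L$ implies $\epsilon\ge L^{-4}/C$.*

**Proof:** For (i), take $b_j=\lfloor L/8\rfloor\ge m$. By Bernstein's inequality, $\|p\|_b\le C(m/L)^4\sup p$. By (2.5), the Hermitian form

$$\sum_up_u\check c_u+C(m/L)^4(\sup p)\,c_0$$

in $(x_t)_{t\in\mathbb N}$ is non-negative. It is therefore a sum of squared moduli of linear forms. Substitute $x_t=e^{it.\lambda}$. Then $c_0=1$ and, by (2.1), $\check c_u=e^{iu.\lambda}$ whenever $p_u\ne0$. This proves (i).

For (ii), take $p$ from Lemma 3. If $p+\epsilon\in\mathcal S_L$, then $\int(p+\epsilon)\,d\sigma_{-1}\ge0$ by (4.3). The total mass of $\sigma_{-1}$ lies in $[0,C]$, so (4.2) gives the result. □

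## 5. VARIANCE

A fixed taper inflates the asymptotic variance. For $\hat F$ this can be avoided by taking the $b_j$ somewhat smaller than the $n_j$.

**Assumption 3:** $x_t$ is fourth-order stationary, and its autocovariances and fourth cumulants are absolutely summable over all their lags.

**Assumption 4:** As $n\to\infty$, $b_j/n_j\to0$ for each $j$, and $n^{1/2}\kappa\max_jb_j^{-4}\to0$.

Assumption 4 can be met whenever $n=o(\min_jn_j^8)$, by letting the ratios $n_j/b_j$ diverge slowly enough.

**Theorem 6** *Let Assumptions 1–4 hold, and let $\sum_u|u|^4|p_u|<\infty$. Then as $n\to\infty$*

$$n^{1/2}E\Big|\int p\,d\hat F-\int p\,dF-\sum_up_u(c_u-Ec_u)\Big|\to0.\tag{5.1}$$

**Proof:** The quantity inside the modulus is

$$\Big\{\int p\,d\hat F-\sum_up_u\check c_u\Big\}+\sum_up_u(E\check c_u-\gamma_u)+\sum_up_u\{\check c_u-c_u-E(\check c_u-c_u)\}.$$

By (2.5) and (2.4), the first two terms have absolute mean $O(\kappa\max_jb_j^{-4})=o(n^{-1/2})$.

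For the third, write $\check c_u-c_u=\sum_{t(u)}a_{tu}x_tx_{t+u}$. Under Assumption 3, the covariances of the field $x_tx_{t+u}$ are absolutely summable, with sum bounded uniformly in $u$. Thus

$$n\operatorname{Var}(\check c_u-c_u)=O\Big(n\sum_{t(u)}a_{tu}^2\Big)$$

uniformly in $u$. The right side is bounded, since $|a_{tu}|\le C/n$. It tends to zero for each fixed $u$, since $n'/n\to1$ and the weight in (2.3) equals 1 at all but $o(n)$ points. Dominated convergence in $u$ completes the proof. □

So any central limit theorem for the centred, untapered statistic $\sum p_u(c_u-Ec_u)$ carries over to $\int p\,d\hat F$, with the same variance and with centring at the true value. This covers single autocovariances, and the score of Whittle's criterion for smooth positive parametric spectra.

Conversely, Theorem 2 at unit lags shows that a worst-case bias of $o(n^{-1/2})$ requires $n=o(\min_jn_j^8)$. On cubic grids the range $d\le3$ given by tapering thus becomes $d\le7$. By Theorem 4 it cannot be extended, even for Gaussian fields.

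## 6. FINAL COMMENTS

1. The lower bounds concern worst-case bias. The least favourable fields change with the grid, and their range of dependence is comparable with its sides. Smaller bias at a fixed, weakly dependent field with positive spectrum is not excluded. The upper bound (2.6) needs no condition on dependence.

2. The proof of (2.6) uses only that the covariance matrix on $\mathbb N$ is Toeplitz. So let $\gamma$ be any real even function on $\mathbb N-\mathbb N$ whose Toeplitz matrix is non-negative definite, and apply $\hat F$ to a Gaussian vector with that covariance. The Fourier coefficients of $E\hat F$ are then autocovariances of a stationary field, and they differ from $\gamma_u$ by at most $C\gamma_0\rho(u)^4$. This bounds the failure of extension found by Calderón and Pepinsky and by Rudin.

3. Smoothing $\hat F$ with a non-negative kernel gives a non-negative spectral density estimate. Our results do not change the usual smoothing bias of such a kernel, which is separate from the edge effect.

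4. We have taken the mean to be known. The constants have not been optimized or evaluated, and finite sample performance has not been studied. For $d\le2$ we do not know whether a non-quadratic estimate can improve on fourth order when only Gaussian fields are considered.
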